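\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Dem}{\textsc{Dem}}
\newcommand{\Rel}{\textsc{Rel}}
\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\Hom}{\textsc{Hom}}
\newcommand{\Relax}{\textsc{Relax}}
\newcommand{\Es}{E_{\mathrm{stat}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}

\title{The Asymptotic Energy Cost of Homogeneous Allocations\\
for Several Cloud Services under Reliability Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beaumont, Duchon and Renaud-Goud proved that spreading one service evenly over $m$ independently
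failing machines minimizes energy up to a factor $1+O(1/\sqrt m)$. They left open the lower bound
on energy for several services. We give a tight one, and determine how far their theorem extends.

Consider identical machines with failure probability $q=1-p\le 1/2$ and energy exponent
$\alpha\ge2$, and $n$ services that each tolerate a violation probability $\Rel<1/8$. Let $r$ be
the largest integer with $p^r\ge1-\Rel$, and assume that this inequality is strict. For fractional
allocations, the worst ratio over all demands between the best homogeneous allocation and the
optimum is
\[
\bigl(1+O(1/\sqrt m)\bigr)
\Bigl(1+\bigl(p^{-\alpha/(\alpha-1)}-1\bigr)\min\{1,rn/m\}\Bigr)^{\alpha-1},
\]
uniformly in $n$. Homogeneous allocations are thus asymptotically optimal for any number of
services if $\Rel<q$, and otherwise exactly when $n=o(m)$. For $rn\le pm/2$, the loss persists if
each service chooses its own set of machines, and for integral step allocations with large demands.
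For equal demands and $q<\Rel<1/2$, the loss jumps from $O(1/m)$ to order $1/\sqrt m$ when $n$
crosses order $\sqrt m$. The lower bound rests on a tail inequality for weighted Bernoulli sums,
which also holds for unequal failure probabilities.

\medskip\noindent\textbf{Key-words:} Cloud, reliability, energy, lower bounds, weighted Bernoulli sums
\end{abstract}

\section{Introduction}

\subsection{Reliability and Energy with Several Services}

A Cloud provider protects a service against machine failures by running more instances than the
client needs. The extra instances force the machines to run faster, and energy grows superlinearly
with speed. Beaumont, Duchon and Renaud-Goud~\cite{BDR} asked for the allocation of least energy
that meets a given demand with a given probability. Even evaluating the reliability of an allocation
is hard~\cite{BEL}. They showed nevertheless that, for one service on $m$ identical machines, the
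\emph{Homogeneous} allocation, which loads all machines equally, has ratio $1+O(1/\sqrt m)$. They
obtained no such guarantee for the number of replicas, and concluded that energy is the easier
objective.

The conclusion of~\cite{BDR} notes that the results carry over to several services, with the
exception of the lower bound on energy. The obstacle is convexity. A service that is alone pays for
any imbalance in its allocation, whereas several services can each be unbalanced and still load the
machines evenly. The substitute proposed in~\cite{BDR}, derived from the bound on replicas, loses a
factor that does not tend to $1$ with $m$. This leaves open whether asymptotic optimality survives
on a shared platform. Later work on several services with memory constraints~\cite{BER} minimizes
the number of machines. It shows that homogeneous allocations are dominant in a relaxation where the
reliability constraint is replaced by a normal approximation. We keep the exact constraint, and find
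that they can lose a constant factor in energy.

For one service and a linear objective, the problem is known as distributed storage allocation, and
equal shares are not always optimal~\cite{LDH}. It is tied to the probability that a weighted sum of
independent Bernoulli($q$) variables reaches its mean~\cite{AEFT,FMP}. Milojevi\'c and
Sudakov~\cite{MS} conjectured that this probability is at least $q$ for $q\le1/3$, and proved it for
very small $q$. Wen and Lv~\cite{WL} went beyond $q=1/4$, and Liu~\cite{Liu} proved the full
conjecture. These inequalities give the case $\Rel<q$ of our lower bound in their range of $q$. They
do not apply when $\Rel\ge q$, which is where Homogeneous can fail. For that case we prove an
inequality in which the heaviest terms are removed from the mean.

\subsection{Notations}
\label{sec.notations}

We use the model of~\cite{BDR}. There are $m$ machines, which fail independently. Machine $j$ fails
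with probability $q_j=1-p_j\in(0,1)$. We write $Y_j$ for the indicator of its failure, and
$X_j=1-Y_j$. There are $n$ services. Service $i$ has a demand $\Dem_i\ge0$ and a tolerance
$\Rel_i\in(0,1)$, and the total demand $D=\sum_i\Dem_i$ is positive. An allocation puts
$A_{ij}\ge0$ instances of service $i$ on machine $j$. It is \emph{valid} if
\[
\PP\Bigl(\sum_j A_{ij}X_j<\Dem_i\Bigr)\le\Rel_i\qquad\text{for every }i .
\]
The load of machine $j$ is $L_j=\sum_iA_{ij}$, and the dynamic energy is $\sum_jL_j^\alpha$, where
$\alpha\ge2$. We write $\alpha'=\alpha/(\alpha-1)$. In \textsc{Min-Energy-No-Shutdown}, all machines
are on, and $\Opt$ denotes the least dynamic energy of a valid allocation. In \textsc{Min-Energy},
we also choose the number of machines and pay $\Es>0$ for each. Allocations are fractional, except
in Section~\ref{sec.integral}.

When the machines are \emph{identical}, that is $q_j=q=1-p$ for all $j$, we set
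\begin{gather*}
r_i=\max\{r\in\mathbb N: p^r\ge1-\Rel_i\},\qquad
\beta=\min\Bigl\{1,\frac1m\sum_i r_i\Bigr\},\\
E_0=m\Bigl(\frac{D}{pm}\Bigr)^{\alpha},\qquad
\gamma=p^{-\alpha'},\qquad G(x)=\bigl(1+(\gamma-1)x\bigr)^{\alpha-1}.
\end{gather*}
Thus $r_i=0$ exactly when $\Rel_i<q$, and $G$ increases from $G(0)=1$ to $G(1)=p^{-\alpha}$. The
quantity $E_0$ is the energy needed to meet the demands in expectation. Let $k(N,\Rel)$ be the
largest integer $k$ with $\PP(\Bin(N,p)<k)\le\Rel$. The best Homogeneous allocation puts
$\Dem_i/k(m,\Rel_i)$ instances of service $i$ on every machine, so its energy is
\[
\Hom=m\Bigl(\sum_i\frac{\Dem_i}{k(m,\Rel_i)}\Bigr)^{\alpha}.
\]
When all services have the same tolerance, we drop the index of $\Rel_i$ and $r_i$. Asymptotic
statements then concern fixed $\alpha$, $q$, $\Rel$ and $\Es$. Hidden constants depend on these
parameters only, and never on $n$ or on the demands.

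\subsection{Methodology}

A service can use its tolerance in two ways. It can bet that a few chosen machines all survive, in
which case an instance placed there counts fully. We call these machines its \emph{anchors}. It can
also spread instances widely, in which case an instance on machine $j$ counts for $p_j$. We show
that, for small tolerances, no allocation does better than a combination of the two.

Formally, call a set $T$ of machines \emph{$\rho$-safe} if $\prod_{j\in T}p_j\ge1-\rho$. For
$\rho=(\rho_1,\dots,\rho_n)$ with $\rho_i\ge0$, let $\Relax(\rho)$ be the least dynamic energy of an
allocation for which each service $i$ has a $\rho_i$-safe set $T_i$ with
\begin{equation}\label{eq.relax}
\sum_{j\in T_i}A_{ij}+\sum_{j\notin T_i}p_jA_{ij}\ \ge\ \Dem_i .
\end{equation}
For the lower bounds, we prove that every valid allocation satisfies~\eqref{eq.relax} with
$\rho_i=\Rel_i$, provided that $q_j\le1/2$ and $\Rel_i<1/8$. There is no error term. This matters,
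since an error of one machine load per service would be as large as the effect to be measured. For
the upper bounds, we merge the spread parts of all services into one pool, protected by one safety
margin.

On identical machines, the services can then behave as if $\sum_ir_i$ machines never failed. A
similar addition of tolerances occurs when a risk is shared among agents who each evaluate it by a
quantile~\cite{ELW}. In that setting the risk may be split arbitrarily, whereas here the shares must
be linear in the $X_j$.

\subsection{Motivating example}

Take $\alpha=2$, $q=0.1$, $\Rel=0.12$ and $n=m/3$ services, each with demand $26.2$. Let $m$ be
large, and ignore terms of order $1/\sqrt m$. Homogeneous loads each machine with
$26.2/(3\times0.9)$ instances, for an energy of about $94.2$ per machine.

Instead, give each service one private machine with $10$ instances. Load the other $2m/3$ machines
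with $9$ instances each, shared equally among all services. With probability close to $0.9$, a
service keeps $10+2\times9\times0.9=26.2$ instances. The energy is now $(100+2\times81)/3\approx87.3$
per machine, and Corollary~\ref{cor.lower} shows that no valid allocation uses less. Without
failures, the energy would be about $76.3$. Homogeneous therefore overestimates the cost of
reliability by more than $60\%$, however large the platform is.

\subsection{Outline of the Paper}

Section~\ref{sec.ns} treats \textsc{Min-Energy-No-Shutdown}. After the lower and upper bounds, it
proves the main result, Theorem~\ref{thm.ratio}: under the assumptions given in the abstract, the
worst ratio of Homogeneous is asymptotically $G(\beta)$. It then examines homogeneous allocations on
subsets of the machines, and the transition at $n$ of order $\sqrt m$. Section~\ref{sec.me} treats
\textsc{Min-Energy}, and Section~\ref{sec.integral} treats integral Step allocations.

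\section{Fractional \textsc{Min-Energy-No-Shutdown}}
\label{sec.ns}

\subsection{Lower bound}

We start with two tail estimates. In their proof, \eqref{eq.reflect} is a comparison in the
$3$-convex order~\cite{DLS}. Inequality~\eqref{eq.stein} is a shifted version, for unequal
probabilities, of the type of exchange inequality used by Wen and Lv~\cite{WL}.

\begin{lemma}\label{lem.tails}
Assume that $q_j\le1/2$ and $0\le b_j\le1$ for all $j$. Let $Z=\sum_jb_j(Y_j-q_j)$, and let $V$ be
its variance.
\begin{enumerate}
\item[(i)] If $V\ge4/9$, then $\PP(Z\ge0)\ge1/8$.
\item[(ii)] If $V\le4/9$ and $0\le t\le1/5$, then $\PP(Z<t-1)\le5\,\PP(Z\ge t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t\in[0,1/5]$. Put $u=\PP(Z\ge t)$, $M_1=\EE(Z-t)_+$ and $M_2=\EE(Z-t)_+^2$.

\emph{A lower bound on $M_2$.} Let $\varphi(z)=(z-t)_+^2$ and $\xi_j=b_j(Y_j-q_j)$. For every real
$x$,
\[
\EE\varphi(x+\xi_j)-\EE\varphi(x-\xi_j)
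=p_jq_jb_j\int_{-1}^1\bigl[\varphi'(x+b_jp_jv)-\varphi'(x+b_jq_jv)\bigr]\,dv .
\]
Since $\varphi'$ is convex, $\int_{-1}^1\varphi'(x+hv)\,dv$ is non-decreasing in $h\ge0$. As
$p_j\ge q_j$, the difference is non-negative. Changing the signs of the $\xi_j$ one at a time gives
\begin{equation}\label{eq.reflect}
M_2\ \ge\ \EE(-Z-t)_+^2 .
\end{equation}

\emph{An upper bound on $M_2$.} Let $f(z)=(z-t)_+$, $g(z)=\mathbf 1_{z\ge t}$ and $Z_j=Z-b_jY_j$.
The variable $Z_j$ is independent of $Y_j$, and $f(x+b_j)-f(x)\le b_j\,g(x+b_j)$. Hence
\begin{align*}
\Cov(Y_j,f(Z))&=p_jq_j\,\EE[f(Z_j+b_j)-f(Z_j)]\\
&\le p_jb_j\,\EE[Y_jg(Z)]=p_jb_j\bigl(q_ju+\Cov(Y_j,g(Z))\bigr).
\end{align*}
The last covariance is non-negative because $g$ is non-decreasing. Multiply by $b_j$, use
$p_jb_j^2\le b_j$ in the covariance term, and sum over $j$. We obtain
\begin{equation}\label{eq.stein}
\EE[Zf(Z)]\ \le\ Vu+\EE[Zg(Z)],
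\end{equation}
that is, $M_2+tM_1\le Vu+M_1+tu$. By Cauchy--Schwarz, $M_1\le\sqrt{M_2u}$. If $u>0$, the number
$x=\sqrt{M_2/u}$ therefore satisfies $x^2\le(1-t)x+V+t$. If $u=0$, then $M_2=0$. In both cases,
\begin{equation}\label{eq.overshoot}
M_2\le y^2u\qquad\text{for every $y>0$ with } y^2\ge(1-t)y+V+t .
\end{equation}

For (i), take $t=0$, and take $y\ge4/3$ with $y^2-y=V$. By~\eqref{eq.reflect}, $M_2\ge V/2$.
Then~\eqref{eq.overshoot} gives $u\ge V/(2y^2)=(1-1/y)/2\ge1/8$.

For (ii), the value $y=4/3$ is admissible in~\eqref{eq.overshoot}, since
$y^2-(1-t)y-t=4/9+t/3\ge V$. By~\eqref{eq.reflect}, $M_2\ge(1-2t)^2\,\PP(Z<t-1)$. Hence
$u\ge\frac9{16}\cdot\frac9{25}\,\PP(Z<t-1)\ge\frac15\,\PP(Z<t-1)$.
\end{proof}

The next inequality bounds from below the weight lost to failures. For $s=1$ and equal
probabilities at most $1/3$, Liu's theorem~\cite{Liu} is stronger. We need it for arbitrary $s$.

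\begin{theorem}\label{thm.trim}
Assume that $q_j\le1/2$ for all $j$. Let $a_1\ge\dots\ge a_m\ge0$ and $1\le s\le m$. Then
\[
\PP\Bigl(\sum_{j=1}^m a_jY_j\ \ge\ \sum_{j=s}^m q_ja_j\Bigr)\ \ge\
\min\Bigl\{\frac18,\ 1-\prod_{j=1}^s p_j\Bigr\}.
\]
\end{theorem}

\begin{proof}
If $a_s=0$, the event is certain. Otherwise, scale the weights so that $a_s=1$. Put $t=q_s$,
$N=\sum_{j\le s}Y_j$ and $Z=\sum_{j>s}a_j(Y_j-q_j)$, and let $V$ be the variance of $Z$. The
variables $N$ and $Z$ are independent. Since $a_j\ge1$ for $j\le s$, the event of the theorem
contains $F=\{N+Z\ge t\}$.

\emph{Case 1: $V+t(1-t)\ge4/9$.} Lemma~\ref{lem.tails}(i) applies to $(Y_s-t)+Z$, and gives
$\PP(F)\ge1/8$.

\emph{Case 2: $V+t(1-t)<4/9$ and $t\ge1/5$.} Here $V<4/9-4/25<0.3$. Cantelli's inequality gives
\[
\PP(F)\ \ge\ \PP(Y_s=1)\,\PP(Z\ge t-1)\ \ge\ \frac{t(1-t)^2}{(1-t)^2+V}.
\]
This is at least $1/8$ as soon as $(8t-1)(1-t)^2\ge V$. The left side is log-concave on
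$[1/5,1/2]$, and takes the values $0.384$ and $0.75$ at the endpoints, so the condition holds.

\emph{Case 3: $V+t(1-t)<4/9$ and $t<1/5$.} Let $u=\PP(Z\ge t)$ and $v=\PP(t-1\le Z<t)$. By
Lemma~\ref{lem.tails}(ii), $1-v\le6u$. With $w=\PP(N\ge1)=1-\prod_{j\le s}p_j$, we get
\[
\PP(F)\ \ge\ u+wv\ \ge\ \frac{1-v}6+wv\ \ge\ \min\{1/6,w\}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm.lower}
Assume that $q_j\le1/2$ for all $j$ and $\Rel_i<1/8$ for all $i$. In every valid allocation, each
service $i$ has a $\Rel_i$-safe set $T_i$ satisfying~\eqref{eq.relax}. In particular,
$\Opt\ge\Relax(\Rel_1,\dots,\Rel_n)$.
\end{theorem}

\begin{proof}
Fix $i$, and number the machines so that $a_j=A_{ij}$ is non-increasing. Let
$T_i=\{1,\dots,s-1\}$ be the longest $\Rel_i$-safe prefix, possibly empty. If it contains all
machines, \eqref{eq.relax} reads $\sum_ja_j\ge\Dem_i$, which follows from validity. Otherwise
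$1-\prod_{j\le s}p_j>\Rel_i$. By Theorem~\ref{thm.trim}, with probability greater than $\Rel_i$,
\[
\sum_ja_jX_j\ \le\ \sum_{j<s}a_j+\sum_{j\ge s}p_ja_j .
\]
Validity then forces the right side to be at least $\Dem_i$.
\end{proof}

\begin{corollary}\label{cor.lower}
On identical machines with $q\le1/2$, if $\Rel_i<1/8$ for all $i$, then $\Opt\ge E_0/G(\beta)$ for
all $m$, $n$ and all demands.
\end{corollary}

\begin{proof}
Take a valid allocation with energy $E$, and let $U=\bigcup_iT_i$. Since $|T_i|\le r_i$, we have
$|U|\le\beta m$. Summing~\eqref{eq.relax} over $i$ gives
\begin{equation}\label{eq.sum}
D\ \le\ \sum_{j\in U}L_j+p\sum_{j\notin U}L_j .
\end{equation}
By H\"older's inequality, $D\le W^{1/\alpha'}E^{1/\alpha}$, where
$W=\beta m+(1-\beta)mp^{\alpha'}=mp^{\alpha'}(1+(\gamma-1)\beta)$. Hence
$E\ge D^\alpha/W^{\alpha-1}=E_0/G(\beta)$.
\end{proof}

For comparison, with a common tolerance, the route proposed in~\cite{BDR} gives
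$\Opt\ge E_0(1+\sqrt{K'}/p)^{-\alpha}$, where $K'=-\frac12\ln(1-\Rel)$. Markov's inequality gives
$\Opt\ge E_0(1-\Rel)^\alpha$. Neither bound depends on the number of services.

\subsection{Upper bound -- anchors and a common pool}

The relaxation is almost exact: a solution of it becomes valid after adding a small margin. For
$\delta\in(0,1)$, put
\begin{equation}\label{eq.eps}
\eps=\frac1{p_{\min}}\sqrt{\frac{\ln(1/\delta)}{2m}},\qquad p_{\min}=\min_jp_j .
\end{equation}

\begin{theorem}\label{thm.upper}
If $0<\delta\le\min_i\Rel_i$ and $\eps<1$, then
$\Opt\le(1-\eps)^{-\alpha}\,\Relax(\Rel_1-\delta,\dots,\Rel_n-\delta)$.
\end{theorem}

\begin{proof}
Take a solution $(A,T_1,\dots,T_n)$ of the relaxation, with loads $L_j$ and energy $m\ell^\alpha$.
Define
\[
f_j=\sum_{i:\,j\notin T_i}A_{ij},\qquad
\mu_i=\sum_{j\notin T_i}p_jA_{ij},\qquad
\mu=\sum_i\mu_i=\sum_jp_jf_j .
\]
If $\mu=0$, then $A$ is already valid. Otherwise, let $h=\eps\ell/(1-\eps)$ and
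\[
A'_{ij}=A_{ij}\mathbf 1_{j\in T_i}+\frac{\mu_i}{\mu}(f_j+h).
\]
The new loads are $L_j+h$. By Minkowski's inequality, the new energy is at most
$m(\ell+h)^\alpha=(1-\eps)^{-\alpha}m\ell^\alpha$.

Since $f_j\le L_j$ and $\alpha\ge2$, we also have $\sum_j(f_j+h)^2\le m(\ell+h)^2$. The sum
$\sum_j(f_j+h)X_j$ has mean at least $\mu+hmp_{\min}$. Hoeffding's inequality~\cite{Hoeffding} gives
\[
\PP\Bigl(\sum_j(f_j+h)X_j<\mu\Bigr)
\le\exp\Bigl(-\frac{2(hmp_{\min})^2}{m(\ell+h)^2}\Bigr)=\exp(-2mp_{\min}^2\eps^2)=\delta .
\]
If this event does not occur and all machines of $T_i$ survive, service $i$ keeps at least
$\sum_{j\in T_i}A_{ij}+\mu_i\ge\Dem_i$ instances. Its violation probability is thus at most
$\delta+(\Rel_i-\delta)$.
\end{proof}

On identical machines, we now attain equality in the H\"older step of Corollary~\ref{cor.lower}.

\begin{corollary}\label{cor.upper}
Consider identical machines and an integer $0\le R\le m$ such that all the numbers
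$s_i=R\,\Dem_i/D$ are integers. If $0<\delta\le\min_i(\Rel_i-1+p^{s_i})$ and $\eps<1$, then
$\Opt\le(1-\eps)^{-\alpha}E_0/G(R/m)$.
\end{corollary}

\begin{proof}
Let $W=R+(m-R)p^{\alpha'}$ and $x=D/W$. Choose disjoint sets $T_i$ of sizes $s_i$. They are
$(\Rel_i-\delta)$-safe. Put $x$ instances of service $i$ on each machine of $T_i$. Load each of the
other $m-R$ machines with $xp^{\alpha'-1}$ instances, shared in proportion to the demands. The left
side of~\eqref{eq.relax} is
\[
s_ix+\frac{\Dem_i}{D}(m-R)p^{\alpha'}x=\frac{\Dem_i}{D}\,Wx=\Dem_i .
\]
As $(\alpha'-1)\alpha=\alpha'$, the energy is $x^\alpha W=E_0/G(R/m)$. Apply
Theorem~\ref{thm.upper}.
\end{proof}

\subsection{Comparison}

From now on, the machines are identical. We first locate $\Hom$. The second case of the next proof
also follows from~\cite{GM}.

\begin{lemma}\label{lem.bin}
If $q\le1/2$, $\Rel_i<1/8$ and $N>r_i$, then $k(N,\Rel_i)\le pN$.
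\end{lemma}

\begin{proof}
Suppose that $Nq\le1$. Since $1-p^N>\Rel_i$, we have $k(N,\Rel_i)\le N-1\le pN$. Suppose now that
$Nq>1$. Then $Npq>1/2$, and Lemma~\ref{lem.tails}(i) gives $\PP(\Bin(N,p)\le pN)\ge1/8>\Rel_i$.
\end{proof}

\begin{theorem}\label{thm.ratio}
Assume that $q\le1/2$, that $\Rel_i<1/8$ and $r_i<m$ for all $i$, and that
$\delta=\min_i(\Rel_i-1+p^{r_i})$ is positive. If the number $\eps$ defined by~\eqref{eq.eps} is
less than $1$, then
\[
(1-\eps)^{\alpha}\,G(\beta)\ \le\ \sup_{\Dem_1,\dots,\Dem_n}\frac{\Hom}{\Opt}\ \le\
(1-\eps)^{-\alpha}\,G(\beta).
\]
If the tolerances are equal and $rn\le m$, the lower estimate holds for equal demands.
\end{theorem}

\begin{proof}
By Hoeffding's inequality, $\PP(\Bin(m,p)<(1-\eps)pm)\le\delta\le\Rel_i$. Together with
Lemma~\ref{lem.bin}, this gives $(1-\eps)pm\le k(m,\Rel_i)\le pm$. Therefore
\begin{equation}\label{eq.hom}
E_0\le\Hom\le(1-\eps)^{-\alpha}E_0 .
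\end{equation}
The upper estimate now follows from Corollary~\ref{cor.lower}. For the lower estimate, choose
integers $0\le s_i\le r_i$ with sum $R=\beta m$. Take the demands $\Dem_i=s_i$, or any demands if
$R=0$, and apply Corollary~\ref{cor.upper}. If the tolerances are equal and $rn\le m$, then $s_i=r$
for all $i$.
\end{proof}

For a fixed common tolerance, $\eps=O(1/\sqrt m)$, and there are two regimes.

If $\Rel<q$, then $\beta=0$. The guarantee $1+O(1/\sqrt m)$ of~\cite{BDR} holds for any number of
services.

If $\Rel>q$, that guarantee holds exactly when $n=O(\sqrt m)$, and asymptotic optimality holds
exactly when $n=o(m)$. For $rn\ge m$, the worst ratio tends to $p^{-\alpha}$. This is the
$\alpha$-th power of the asymptotic ratio $1/p$ for the number of replicas, since a service could run
unreplicated on one machine. The advantage of energy over replicas observed in~\cite{BDR} has then
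disappeared.

\subsection{Does a better choice of machines help?}

One may hope to recover the loss by letting each service choose its machines. Call an allocation
\emph{locally homogeneous} if each service has the same number of instances on all the machines it
uses. This is the class considered in~\cite{BER}. We show that it does not help, using the following
consequence of convexity.

\begin{lemma}\label{lem.convex}
Let $\theta\ge0$, and let $J$ be a set of machines with $L_j\ge\max\{2,8\theta\}$ for all $j\in J$.
If $\sum_jL_j+\theta\sum_{j\in J}L_j\ge m$, then $\sum_jL_j^\alpha\ge m$.
\end{lemma}

\begin{proof}
For $x\ge0$, multiplying $x^{\alpha-1}\ge1+(\alpha-1)(x-1)$ by $x$ gives
\[
x^\alpha\ge1+\alpha(x-1)+(\alpha-1)(x-1)^2 .
\]
For $j\in J$, we have $(\alpha-1)(L_j-1)^2\ge\alpha L_j^2/8\ge\alpha\theta L_j$. Hence
$\sum_jL_j^\alpha\ge m+\alpha\bigl(\sum_jL_j+\theta\sum_{j\in J}L_j-m\bigr)\ge m$.
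\end{proof}

\begin{theorem}\label{thm.local}
Consider $n$ services with the same demand $d$ and the same tolerance $\Rel$, where $q\le\Rel<1/8$
and $rn\le pm/2$. Every valid locally homogeneous allocation has energy at least $E_0$. If moreover
$\delta=\Rel-1+p^r>0$ and $\eps<1$, its energy is at least $(1-\eps)^\alpha G(rn/m)\,\Opt$.
\end{theorem}

\begin{proof}
Scale the demands and the allocation so that $nd=pm$. Then $E_0=m$ and $d\ge2r$. Consider a service
with $a$ instances on each of $N$ machines. If $N>r$, Lemma~\ref{lem.bin} gives
$d\le a\,k(N,\Rel)\le p\,aN$. If $N\le r$, we still have $d\le aN$, so that $a\ge2$.

Let $J$ be the set of machines used by the services of the second kind. Summing over all services,
\[
pm=nd\ \le\ p\sum_jL_j+q\sum_{j\in J}L_j .
\]
We have $L_j\ge2$ on $J$ and $q/p<1/7$. Lemma~\ref{lem.convex} with $\theta=q/p$ shows that the
energy is at least $m$. The last claim follows from Corollary~\ref{cor.upper} with $R=rn$.
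\end{proof}

In this range of $n$, a service is too large to fit cheaply on its anchors. To save energy, it must
combine a few heavily loaded machines with many lightly loaded ones.

\subsection{How many services does it take?}

For $n=O(\sqrt m)$, the term $G(\beta)-1$ in Theorem~\ref{thm.ratio} is hidden by the error $\eps$.
We now determine what happens in that range. Throughout this subsection, all services have the same
tolerance $\Rel\in(q,1/2)$, and we write $k=k(m,\Rel)$.

\begin{lemma}\label{lem.dich}
There are constants $\eta,B>0$ such that, for $m$ large enough, $pm/2\le k\le pm$ and the following
holds. Let $a_1,\dots,a_m\ge0$ have sum $S$ and maximum $M$, and let $d>0$ satisfy
$\PP(\sum_ja_jX_j<d)\le\Rel$. Then
\[
\text{either}\quad d\le\frac{k+B}{m}\,S,\qquad\text{or}\quad
d\le\frac{k+B}{m}\,S+BM\ \text{ and }\ M\ge\frac{\eta d}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the standard normal distribution function, $z=-\Phi^{-1}(\Rel)>0$ and
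$\sigma=\sqrt{pq}$. Let $C_1$ be a Lipschitz constant of $\Phi^{-1}$ on $[\Rel/2,3\Rel/2]$, and let
$\eta=\min\{\sigma\Rel/2,\ z\sigma/(4C_1)\}$. Put
\[
s=\Bigl(\sum_ja_j^2\Bigr)^{1/2},\qquad s_0=\frac{S}{\sqrt m}\le s,\qquad
\lambda=\frac1{s^2}\sum_ja_j^3\le M .
\]
The Berry--Esseen theorem for independent summands holds with a constant less than
$1$~\cite{Shevtsova}. It shows that both $\PP(\sum_ja_jX_j<x)$ and $\PP(\sum_ja_jX_j\le x)$ are
within $\lambda/(\sigma s)$ of $\Phi((x-pS)/(\sigma s))$.

Apply this first to unit weights, with $m\ge\eta^{-2}$. Since
$\PP(\Bin(m,p)<k)\le\Rel<\PP(\Bin(m,p)\le k)$, we get $|k-pm+z\sigma\sqrt m|\le C_1$. This proves the
claim on $k$ for large $m$. It also gives, with $\bar a=S/m$,
\begin{equation}\label{eq.k}
pS-z\sigma s_0\ \le\ (k+C_1)\,\bar a .
\end{equation}

Suppose that $M\le\eta s$. The same estimate gives $d\le pS-z\sigma s+C_1\lambda$. Moreover,
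\[
\sum_ja_j^3-\bar as^2=\sum_j(a_j+\bar a)(a_j-\bar a)^2\le2M(s^2-s_0^2)\le4Ms(s-s_0),
\]
so that $\lambda\le\bar a+4\eta(s-s_0)$. By the choice of $\eta$ and by~\eqref{eq.k},
$d\le pS-z\sigma s_0+C_1\bar a\le(k+2C_1)\bar a$.

Suppose now that $M>\eta s$. Then $M\ge\eta S/\sqrt m\ge\eta d/\sqrt m$. Since $\Rel<1/2$, Cantelli's
inequality gives $d\le pS+\sigma s$. By~\eqref{eq.k} and $\bar a\le s_0\le s$, we get
$d\le k\bar a+(z\sigma+C_1+\sigma)s$. It remains to take
$B=\max\{2C_1,(z\sigma+C_1+\sigma)/\eta\}$.
\end{proof}

\begin{theorem}\label{thm.rates}
Fix $q<\Rel<1/2$. There are constants $c,C>0$ such that, for $m$ large enough and $2\le n\le m$:
\begin{enumerate}
\item[(i)] the supremum of $\Hom/\Opt$ over all demands lies between $1+cn/m$ and $1+Cn/m$;
\item[(ii)] for equal demands, $\Hom/\Opt\le1+C/m$ if $n\le c\sqrt m$, whereas
$\Hom/\Opt\ge1+cn/m$ if $n\ge C\sqrt m$.
\end{enumerate}
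\end{theorem}

\begin{proof}
\emph{Upper estimates.} Scale the demands so that $D=k+B$. Then $\Hom=m(1+B/k)^\alpha=m+O(1)$. Take
an optimal allocation, and apply Lemma~\ref{lem.dich} to each service with positive demand. For each
service in the second alternative, pick a machine carrying its largest share. Let $J$ be the set of
these machines, so that $|J|\le n$. Summing over the services, and putting $\theta=2B/p$, we get
\begin{equation}\label{eq.J}
m\ \le\ \sum_jL_j+\theta\sum_{j\in J}L_j .
\end{equation}
H\"older's inequality yields $\Opt\ge m\bigl(1+((1+\theta)^{\alpha'}-1)n/m\bigr)^{1-\alpha}$, which
proves the upper estimate in (i).

If the demands are equal, each $j\in J$ has $L_j\ge\eta D/(n\sqrt m)\ge\eta p\sqrt m/(2n)$. For
$n\le c\sqrt m$ with $c$ small, this is at least $\max\{2,8\theta\}$. Then~\eqref{eq.J} and
Lemma~\ref{lem.convex} give $\Opt\ge m$, which proves the upper estimate in (ii).

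\emph{Lower estimate in (i).} Since $p<1$, we can fix $\tau>0$ with $(1+\tau)^\alpha-1<\alpha\tau/p$.
Give the first service demand $k$ and one instance on every machine. Give each other service demand
$\tau$, placed entirely on one machine, with distinct machines for distinct services. This allocation
is valid because $q\le\Rel$. Its energy is $m+(n-1)((1+\tau)^\alpha-1)=O(m)$. Since $k\le pm$,
\[
\Hom=m\Bigl(1+\frac{(n-1)\tau}{k}\Bigr)^\alpha\ge m+(n-1)\frac{\alpha\tau}{p}.
\]
The difference between the two energies is at least a positive constant times $n$.

\emph{Lower estimate in (ii).} We have $\Hom\ge E_0$ because $k\le pm$. Corollary~\ref{cor.upper},
with $R=n$ and $\delta=\Rel-q$, gives
\[
\frac{\Hom}{\Opt}\ \ge\ (1-\eps)^\alpha\Bigl(1+(\gamma-1)\frac nm\Bigr)\ \ge\
1+(\gamma-1)\frac nm-\alpha\gamma\eps .
\]
As $\eps=O(1/\sqrt m)$, the claim follows for $C$ large enough.
\end{proof}

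For equal demands, multiplying the number of services by a constant, from $c\sqrt m$ to $C\sqrt m$,
thus multiplies the loss by a factor of order at least $\sqrt m$.

\section{Fractional \textsc{Min-Energy}}
\label{sec.me}

We now choose the number of machines from an unlimited supply, and pay $\Es$ for each. Let
\[
\pi=\min_{x>0}\frac{\Es+x^\alpha}{x}
\]
be the least energy per instance. It is attained at $x_0=(\Es/(\alpha-1))^{1/\alpha}$. Replacing
$\Es$ by $\gamma\Es$ multiplies this minimum by $\gamma^{1/\alpha'}=1/p$. Hence, for all $x\ge0$,
\begin{equation}\label{eq.price}
\Es+x^\alpha\ge\pi x\qquad\text{and}\qquad
\Es+x^\alpha\ge\frac{\pi x}{p}-(\gamma-1)\Es ,
\end{equation}
with equality at $x_0$ and at $x_1=\gamma^{1/\alpha}x_0$ respectively.

\subsection{Lower bound}

\begin{theorem}\label{thm.melower}
If $q\le1/2$ and $\Rel_i<1/8$ for all $i$, then every valid allocation, on any number of machines,
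has total energy at least $\pi D/p-(\gamma-1)\Es\sum_ir_i$.
\end{theorem}

\begin{proof}
Let $U$ be as in~\eqref{eq.sum}, so that $|U|\le\sum_ir_i$. Apply the second inequality
of~\eqref{eq.price} to the machines of $U$, and the first to the other machines. Then sum, and
use~\eqref{eq.sum}.
\end{proof}

\subsection{Upper bound and comparison}

\begin{theorem}\label{thm.meupper}
Fix $q\le1/2$ and a common tolerance $\Rel<1/8$ with $p^r>1-\Rel$. Let all $n$ services have the
same demand $d\ge rx_1$. As $D=nd$ tends to infinity, the best Homogeneous allocation has total
energy $\pi D/p+O(\sqrt D)$, whereas the optimum is
\[
\frac{\pi D}{p}-(\gamma-1)\Es\,rn+O(\sqrt D).
\]
\end{theorem}

\begin{proof}
Homogeneous on $m>r$ machines has total load at least $D/p$ by Lemma~\ref{lem.bin}, and so costs at
least $\pi D/p$. On $m\le r$ machines it costs at least $D^\alpha/r^{\alpha-1}$, which is larger for
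large $D$. With $m=\lceil D/(px_0)\rceil$, it costs $\pi D/p+O(\sqrt D)$ by~\eqref{eq.hom}.

For the optimum, give each service $r$ private anchors with load $x_1$. Add
$\lceil(D-rnx_1)/(px_0)\rceil$ machines with load $x_0$, shared equally among the services. This
satisfies~\eqref{eq.relax} with $(\Rel-\delta)$-safe sets, where $\delta=\Rel-1+p^r$. By the equality
cases of~\eqref{eq.price}, its total energy is at most $\pi D/p-(\gamma-1)\Es\,rn+\pi x_0$. It uses
$\Theta(D)$ machines and has dynamic energy $O(D)$. Theorem~\ref{thm.upper} therefore makes it valid
at an extra cost of $O(\sqrt D)$. Theorem~\ref{thm.melower} gives the matching lower bound.
\end{proof}

Each anchor thus saves $(\gamma-1)\Es$. For $r\ge1$ and fixed $d\ge rx_1$, Homogeneous loses a
constant factor, although both the total demand and the platform grow without bound.

\section{The Integral Case}
\label{sec.integral}

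We return to $m$ machines that are all on, and require the $A_{ij}$ to be integers. The \emph{Step}
policy of~\cite{BDR} allows the numbers of instances of a service to differ by one between machines.
We allow in addition each service to choose the set of machines on which it does so. This freedom
does not close the gap.

\begin{theorem}\label{thm.step}
Consider $n$ services with the same integer demand $d>m$ and the same tolerance $\Rel$. Assume that
$q\le\Rel<1/8$, $rn\le pm/2$, $\delta=\Rel-1+p^r>0$ and $\eps<1$. The energy of every valid Step
allocation exceeds the integral optimum by a factor of at least
\[
\Bigl((1-\eps)\,\frac{d-m}{d+m}\Bigr)^{\alpha}\,G(rn/m).
\]
\end{theorem}

\begin{proof}
In a valid Step allocation, let $a$ be the largest number of instances of a given service on one
machine. Then $a\ge d/m>1$. Raise its entries equal to $a-1$ to $a$, which multiplies them by at most
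$(1-m/d)^{-1}$. Doing so for every service gives a valid locally homogeneous allocation. By
Theorem~\ref{thm.local}, the Step allocation has energy at least
$(1-m/d)^\alpha(1-\eps)^\alpha G(rn/m)\,\Opt$, where $\Opt$ is the fractional optimum.

Write $\Opt=m\ell^\alpha$. Then $\ell$ is at least the average load, which is at least $nd/m$.
Rounding up every entry of an optimal fractional allocation preserves validity, and adds at most $n$
to each load. The integral optimum is therefore at most $m(\ell+n)^\alpha\le(1+m/d)^\alpha\,\Opt$.
\end{proof}

For $d\ge m^{3/2}$, this factor is $(1-O(1/\sqrt m))\,G(rn/m)$.

\section{Conclusion and Open Problems}

For failure probabilities at most $1/2$ and tolerances below $1/8$, we have given the lower bound on
energy for several services that was missing from~\cite{BDR}. Theorems~\ref{thm.lower}
and~\ref{thm.upper} enclose the optimum between two values of a deterministic problem, even when
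the machines have different failure probabilities. On identical machines, and away from the
tolerances $1-p^r$, they give the asymptotic worst ratio $G(\beta)$ of Homogeneous. This ratio is $1$
when every tolerance is below the failure probability. With a common tolerance it never exceeds
$(1-\Rel)^{-\alpha}$, so the loss matters mainly for large numbers of services with moderate
guarantees.

Several questions remain. We have not optimized the constant $1/8$, and we do not know the largest
constant for which Theorem~\ref{thm.lower} holds. At the tolerances $\Rel=1-p^r$, the anchors leave
no probability for the pool; our lower bounds still apply, but we have not matched them. We have
solved the relaxation only for particular demands, which include the worst ones for Homogeneous. For
arbitrary demands it is a load balancing problem, and a polynomial-time algorithm with ratio
$1+O(1/\sqrt m)$ for it would restore the guarantee of~\cite{BDR} under the assumptions of
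Theorem~\ref{thm.ratio} with a fixed common tolerance. Finally, it would be interesting to know
whether the jump in Theorem~\ref{thm.rates}(ii) occurs at a single critical value of $n/\sqrt m$.

\begin{thebibliography}{99}

\bibitem{AEFT}
N.~Alon, Y.~Emek, M.~Feldman, and M.~Tennenholtz.
\newblock Adversarial leakage in games.
\newblock {\em SIAM Journal on Discrete Mathematics}, 27(1), 2013.

\bibitem{BDR}
O.~Beaumont, P.~Duchon, and P.~Renaud-Goud.
\newblock Approximation algorithms for energy minimization in Cloud service allocation under
reliability constraints.
\newblock Inria Research Report 8241, arXiv:1302.4414, 2013.

\bibitem{BEL}
O.~Beaumont, L.~Eyraud-Dubois, and H.~Larchev\^eque.
\newblock Reliable service allocation in Clouds.
\newblock In {\em IPDPS}, 2013.

\bibitem{BER}
O.~Beaumont, L.~Eyraud-Dubois, and P.~Renaud-Goud.
\newblock Efficient and robust allocation algorithms in Clouds under memory constraints.
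\newblock arXiv:1310.5255, 2013.

\bibitem{DLS}
M.~Denuit, C.~Lef\`evre, and M.~Shaked.
\newblock The $s$-convex orders among real random variables, with applications.
\newblock {\em Mathematical Inequalities \& Applications}, 1(4), 1998.

\bibitem{ELW}
P.~Embrechts, H.~Liu, and R.~Wang.
\newblock Quantile-based risk sharing.
\newblock {\em Operations Research}, 66(4), 2018.

\bibitem{FMP}
R.~Fokkink, L.~Meester, and C.~Pelekis.
\newblock Optimizing stakes in simultaneous bets.
\newblock arXiv:2002.06804, 2020.

\bibitem{GM}
S.~Greenberg and M.~Mohri.
\newblock Tight lower bound on the probability of a binomial exceeding its expectation.
\newblock {\em Statistics \& Probability Letters}, 86:91--98, 2014.

\bibitem{Hoeffding}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

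\bibitem{LDH}
D.~Leong, A.~G. Dimakis, and T.~Ho.
\newblock Distributed storage allocations.
\newblock {\em IEEE Transactions on Information Theory}, 58(7), 2012. arXiv:1011.5287.

\bibitem{Liu}
S.~Liu.
\newblock A sharp bound for weighted Bernoulli sums at their means.
\newblock arXiv:2612.17934, 2026.

\bibitem{MS}
A.~Milojevi\'c and B.~Sudakov.
\newblock On the probability a weighted Bernoulli sum exceeds its mean.
\newblock arXiv:2606.30287, 2026.

\bibitem{Shevtsova}
I.~G. Shevtsova.
\newblock An improvement of convergence rate estimates in the Lyapunov theorem.
\newblock {\em Doklady Mathematics}, 82(3):862--864, 2010.

\bibitem{WL}
J.~Wen and B.~Lv.
\newblock Counting nonnegative $k$-sums: The Manickam--Mikl\'os--Singhi conjecture and beyond.
\newblock arXiv:2612.12625, 2026.

\end{thebibliography}

\end{document}
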